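# Limit Laws of Polynuclear Growth from Noise-Free Substrates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We start the one-dimensional polynuclear growth model from an arbitrary deterministic substrate with asymptotic slopes at $\pm\infty$, and ask which laws can be the large time limit of the height along a ray, under any centering and scaling. We prove that on all but at most two rays a non-degenerate limit, if there is one, is the GUE Tracy–Widom law where the macroscopic shape is curved and the GOE law where it is flat. Examples show that this cannot be pushed further. At the edge of the curved part, substrates whose excess over their asymptote is not bounded by a square root produce exactly the laws of $\sup_z(\mathcal A(z)-\kappa z^2)$, $1\le\kappa\le\frac32$, with $\mathcal A$ the Airy process. On flat rays every $\kappa>1$ appears once a set of times of density zero is discarded, and Gumbel, exponential and Fréchet laws appear along subsequences.

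## 1. Introduction

For sums and for maxima of independent, identically distributed variables the classical limit theorems have a converse: whatever the normalization, only stable laws, respectively extreme value laws, can occur. For one-dimensional growth there are by now many limit theorems. This note is concerned with their converse.

Prähofer and Spohn [1] found two limit laws for the polynuclear growth (PNG) model, and proposed that self-similar growth from noise-free initial data falls into these two classes. We determine how far their dichotomy extends.

Nucleation events form a Poisson process in space-time, which we take to have density 2. Let $L(P,Q)$ be the largest number of events on a path from $P$ to $Q$ with speed at most one. The substrate is an upper semicontinuous function $h_0:\mathbb R\to\mathbb Z\cup\{-\infty\}$, not identically $-\infty$. The height and its deterministic counterpart are

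$$h(x,t)=\max_{|y-x|\le t}\{h_0(y)+L((y,0),(x,t))\},\qquad \bar h(x,t)=\max_{|y-x|\le t}\{h_0(y)+2\sqrt{t^2-(x-y)^2}\}. \tag{1}$$

The growth velocity at slope $u$ is $v(u)=\sqrt{4+u^2}$. In these units the scaling forms of [1], which rest on [2, 3], say that

$$\frac{h(ct,t)-\bar h(ct,t)}{(\gamma t)^{1/3}},\qquad \gamma=\frac{2}{v(u)}, \tag{2}$$

converges to $\chi$ for the droplet and to $\xi$ for the flat substrate. Here $u$ is the macroscopic slope on the ray $x=ct$, and $\chi$ and $2^{2/3}\xi$ have the GUE and GOE Tracy–Widom distributions. With the stationary Airy process $\mathcal A$ of [4] we set

$$\xi_\kappa=\sup_z\,(\mathcal A(z)-\kappa z^2),\qquad \xi_\infty=\mathcal A(0). \tag{3}$$

Then $\xi_\infty=\chi$ and, by [5], $\xi_1=\xi$ in distribution.

Throughout we assume only that the growth is macroscopically self-similar, in the sense that the limits

$$u_+=\lim_{y\to\infty}h_0(y)/y\in[-\infty,\infty),\qquad u_-=\lim_{y\to-\infty}h_0(y)/y\in(-\infty,\infty] \tag{4}$$

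exist. Put $c_\pm=-u_\pm/v(u_\pm)$. If $u_+=-\infty$ we set $c_+=1$ and consider only $c<1$, and likewise on the left.

If $u_+<u_-$, the macroscopic shape has a *curved* part on the rays $c_-<c<c_+$, and we call the two edges $c_\pm$ *critical*. If $u_+>u_-$, the only critical ray is the shock between the two flat pieces. If $u_+=u_-$, it is the ray $c_+=c_-$. All remaining rays are *flat*.

We say that a ray *has a limit law* if, for some $a_t$ and $b_t>0$, the variable $(h(ct,t)-a_t)/b_t$ converges in distribution to a non-constant limit as $t\to\infty$ through the reals. Two laws have the same *type* if they differ by an increasing affine map.

**Theorem 1.** *Assume (4). On a curved ray, (2) converges to $\chi$. If a flat ray has a limit law, then (2) converges to $\xi$.*

The first assertion is standard and the second is the point. It forces the exponent $\frac13$, the amplitude and the distribution, with no assumption on the fine structure of the substrate. The critical rays do have to be excluded.

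**Theorem 2.** *Assume (4), $-\infty<u_+<u_-$, and $\limsup_{y\to\infty}(h_0(y)-u_+y)/\sqrt y=\infty$. If the ray $c_+$ has a limit law, it has the type of $\xi_\kappa$ for some $\kappa\in[1,\frac32]$. Every $\kappa$ in this interval occurs, and different $\kappa$ give different types.*

Convergence along all times cannot be weakened either.

**Theorem 3.** *(a) There is a substrate with $u_\pm=0$ such that, for every $c\neq0$, (2) converges to $\xi_{1+1/|c|}$ as $t\to\infty$ outside a set of density zero, which depends on $c$.*

*(b) There is a substrate with $u_\pm=0$ for which $h(2t,t)$, suitably normalized, converges along subsequences to every distribution function*

$$F(s)=\exp\Big(-\int_{(0,\infty)}e^{-\lambda s}\,\nu(d\lambda)\Big), \tag{5}$$

*where $\nu$ is any non-zero positive measure for which the integral is finite for large $s$.*

Earlier work goes in the direct direction. If the rescaled substrate converges, the height converges to a variational problem for $\mathcal A$ [6, 7, 8]. Closest to us are Quastel and Remenik [9]. For the KPZ equation they relate domains of attraction to the rescaled initial data, find a new family for square root substrates, and arrive at the laws (3) from power law substrates. The examples in Theorem 2 are essentially theirs. Further laws on critical rays are known for the exclusion process [10, 11]. To our knowledge, none of this excludes a third class arising from a substrate whose rescalings do not converge.

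The proof has two ingredients. Along a flat ray, the passage of time tilts the relevant piece of the substrate. A Liouville theorem (Section 3) shows that only parabolas have a height distribution which is insensitive to tilting. A concentration bound, uniform over all substrates (Section 2), then shows that no distant piece can take over unnoticed.

## 2. The PNG model

For $P=(y,s)$ and $Q=(x,t)$ let $\tau(P,Q)=\sqrt{(t-s)^2-(x-y)^2}$. As observed in [1], $L(P,Q)$ is the length of the longest increasing subsequence of a random permutation of Poisson length with mean $\tau^2$. We extend the nucleation process to negative times. In this section all segments have speed at most a fixed $\rho<1$, on which the constants $C$ may depend. Given an observation point $O=(x,t)$ we write

$$\tau(y)=\tau((y,0),O),\qquad \Delta(y)=L((y,0),O)-2\tau(y).$$

We use three known facts.

**(E1)** For $\tau\ge1$, $\ \mathbb P(|L-2\tau|\ge D\tau^{1/3})\le Ce^{-D/C}$ [2, 12].

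**(E2)** If the segment $PQ$ has duration $t$ and $1\le W\le(\log t)^5$, then with probability at least $1-Ce^{-W/C}$ some optimal path stays within horizontal distance $Wt^{2/3}$ of it [13].

**(E3)** Let $O_n=(x_n,t_n)$, $t_n\to\infty$ and $(y_n-x_n)/t_n\to\zeta$. Put $\gamma=\sqrt{1-\zeta^2}$, $\tau_n=\gamma t_n$ and $w_n=\gamma\tau_n^{2/3}$. Then

$$\mathcal A_n(z)=\tau_n^{-1/3}\Delta(y_n+w_nz)$$

converges to $\mathcal A$ in distribution, uniformly on compact sets. If $O_n$ is moved by $o(t_n)$ along the segment towards $(y_n,0)$, then $\mathcal A_n$ changes by $o(1)$ in probability, uniformly on compact sets. Both statements follow by a Lorentz boost from the convergence to the directed landscape [8].

We also need the sharper estimate

$$\log\mathbb P(L\ge2\tau+D\tau^{1/3})=-\tfrac43D^{3/2}+O(\log(1+D)),\qquad 1\le D\le2(\log\tau)^2. \tag{6}$$

By the discrete Bessel kernel formula [14], $\mathbb P(L\ge k)$ lies between $1-e^{-S}$ and $S$, where $S=\sum_{j\ge k}(j-k+1)J_j(2\tau)^2$. For $0\le j-2\tau\le\tau^{1/3}(\log\tau)^3$ one has, uniformly, $J_j(2\tau)\sim\tau^{-1/3}\mathrm{Ai}((j-2\tau)\tau^{-1/3})$ [15]. Larger $j$ are negligible by Kapteyn's inequality. This gives (6).

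A *cell* is an interval of length $t^{2/3}$.

**Lemma 1.** *For large $t$, the probability that $\Delta(y)>D\tau(y)^{1/3}$ for some $y$ in a given cell is at most $Ce^{-D/C}$. For $1\le D\le(\log t)^2$ it is at most $\exp(-\frac43D^{3/2}+C\sqrt D)$.*

*Proof.* We step back from the cell, as in [13]. Let $(\log t)^{-2}\le\epsilon\le1$, and let $B$ be a subinterval of length $\sqrt\epsilon\,t^{2/3}$. Prolong the segment from $O$ to the midpoint of $B$ until it reaches a point $P$ at time $-\epsilon t$, and put $\tau^*=\tau(P,O)$. Taylor expansion gives $\tau(P,(y,0))+\tau(y)\ge\tau^*-Ct^{1/3}$ on $B$.

If some $y\in B$ has $\Delta(y)>D\tau(y)^{1/3}$, select one using only the events at positive times. By (E1), with conditional probability at least $\frac12$ we have $L(P,(y,0))\ge2\tau(P,(y,0))-Ct^{1/3}$. Hence the probability for $B$ is at most

$$2\,\mathbb P\big(L(P,O)\ge2\tau^*+D\min\nolimits_B\tau^{1/3}-Ct^{1/3}\big).$$

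For the first bound take $\epsilon=1$ and use (E1). For the second take $\epsilon=1/D$. The excess over $2\tau^*$ is then at least $(D-C)(\tau^*)^{1/3}$. Apply (6) and sum over $\lce\sqrt D\,\rceil$ subintervals. ∎

A *profile* is an upper semicontinuous function $g:\mathbb R\to[-\infty,\infty)$, not identically $-\infty$. It is *confined* if $g(z)\le K-\epsilon|z|$ for some $K$ and $\epsilon>0$. We put

$$X(g)=\sup_z\,(\mathcal A(z)+g(z)),\qquad \Psi(g)=\mathbb E X(g).$$

Convergence $g_n\to g$ is in the sense of hypographs: $\limsup g_n(z_n)\le g(z)$ whenever $z_n\to z$, and $g_n(z_n)\to g(z)$ for some such sequence. Every sequence with $g_n\le0=g_n(0)$ has a convergent subsequence. For uniformly confined profiles the maxima converge, and maximizers accumulate only at maximizers of the limit [16].

**Lemma 2.** *Consider the setting of (E3), with $y$ restricted to $|y-x_n|\le\rho t_n$.*

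*(a) If the profiles $g_n$ are uniformly confined and converge to a profile $g$, then $\sup(\mathcal A_n+g_n)\to X(g)$ in distribution.*

*(b) If $R$ is fixed and $R_n\to\infty$, then $(\mathcal A_n(z))_{|z|\le R}$ is asymptotically independent of any function of $(\mathcal A_n(z))_{|z|\ge R_n}$.*

*Proof.* For (a), use (E3) on $[-R,R]$ and sum the first bound of Lemma 1 over the remaining cells.

For (b) we may assume $R_n\le\log t_n$. Let $O_n'$ be the point at time $(1-R_n^{-1/2})t_n$ on the segment from $(y_n,0)$ to $O_n$. Let $\mathcal T$ be the tube of half-width $R_n^{1/4}w_n$ around the part of this segment below $O_n'$. By (E2), with probability tending to one there are optimal paths from $y_n\pm Rw_n$ to $O_n'$ inside $\mathcal T$, and optimal paths from $y_n\pm R_nw_n$ to $O_n$ which avoid $\mathcal T$.

Optimal paths with a common endpoint can be merged where they first meet. So the first statement extends to all starting points with $|z|\le R$, and the second to all with $|z|\ge R_n$. The two families then use disjoint regions of the Poisson process. By (E3), replacing $O_n$ by $O_n'$ in the first family is negligible. ∎

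The next lemma covers substrates on which an unbounded number of pieces compete. Decoupling by disjoint tubes is a familiar device for extremes of Airy processes, see for example [17].

**Lemma 3.** *For every $\epsilon>0$ there are $s$ and $t_0$ with the following property. Let $t\ge t_0$, let $k$ be any function bounded above on a subset of $\{|y-x|\le\rho t\}$, and let $M=\sup_y(k(y)+\Delta(y))$. Then for all $r$*

$$\mathbb P(M>r)\ge\epsilon\quad\Longrightarrow\quad\mathbb P(M>r-st^{1/3})\ge1-\epsilon .$$

*Proof.* Let $D_i$ be the infimum of $(r-k(y))/\tau(y)^{1/3}$ over the $i$-th cell, and let $y_i$ attain it up to an error 1. Fix a large integer $D_0=D_0(\epsilon)$. If some $D_i\le D_0$, the claim follows from (E1) at $y_i$. So suppose that all $D_i>D_0$.

By Lemma 1, the cells with $D_i>(\log t)^2$ contribute $o(1)$ to $\mathbb P(M>r)$. Let $N_D$ be the number of cells with $D<D_i\le D+1$. Then

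$$\sum_{D_0\le D\le(\log t)^2}N_D\exp\big(-\tfrac43D^{3/2}+C_1\sqrt D\big)\ge\epsilon/2 .$$

For $D_0$ large there is therefore an integer $D$ in this range with $N_D\ge D^{-2}\exp(\frac43D^{3/2}-C_1\sqrt D)$. Keep every $(D^4+1)$-th of these cells.

Let $O_i$ be the point at time $(1-1/D)t$ on the segment from $(y_i,0)$ to $O$, and put $\tau_i=(1-1/D)\tau(y_i)$. The segments from $(y_i,0)$ to $O_i$ are at least $D^3t^{2/3}$ apart, so the tubes of half-width $D^2t^{2/3}$ around them are disjoint.

Set $\sigma=C_1+1$. Let $E_i$ be the event that some path from $(y_i,0)$ to $O_i$ inside its tube collects at least $2\tau_i+(D-\sigma)\tau_i^{1/3}$ events. The $E_i$ are independent, and by (6) and (E2)

$$\mathbb P(E_i)\ge D^{-C}e^{-\frac43(D-\sigma)^{3/2}}-Ce^{-D^2/C}\ge D^{-C'}e^{-\frac43D^{3/2}+\sigma\sqrt D}.$$

Thus $\sum_i\mathbb P(E_i)\ge D^{-C''}e^{\sqrt D}$. For $D_0$ large, some $E_i$ occurs with probability at least $1-\epsilon/2$.

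Take the first such $i$. The nucleation events after time $(1-1/D)t$ are independent of this choice. By (E1) there is $s_1=s_1(\epsilon)$ such that $L(O_i,O)\ge2\tau(O_i,O)-s_1t^{1/3}$ with probability at least $1-\epsilon/2$. Then $\Delta(y_i)\ge(D-\sigma-1)\tau(y_i)^{1/3}-s_1t^{1/3}$, and so $M\ge r-(\sigma+3+s_1)t^{1/3}$. ∎

## 3. Tilted profiles

The Airy process is continuous, stationary and ergodic [4, 5]. It has the Brownian Gibbs property, and its increments are locally absolutely continuous with respect to Brownian motion [18]. It inherits the Harris inequality from the Poisson process through (E3). As $r\to\infty$, both $\log\mathbb P(\chi>r)$ and $\log\mathbb P(\xi>r)$ equal $-\frac43r^{3/2}+O(\log r)$, and $\log\mathbb P(\xi\le-r)\sim-r^3/6$ [19].

**Lemma 4.** *Let $g$ be confined.*

*(a) If $\max g=0$, then as $r\to\infty$*

$$\log\mathbb P(X(g)>r)=-\tfrac43r^{3/2}+O(\log r),\qquad \log\mathbb P(X(g)\le-r)\ge-Cr^4. \tag{7}$$

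*In particular, two laws of this form which have the same type are equal.*

*(b) The maximizer of $\mathcal A+g$ is almost surely unique. If $\tilde g\ge g$ is confined and $\tilde g\ne g$, then $\Psi(\tilde g)>\Psi(g)$.*

*Proof.* (a) Evaluating at a maximizer of $g$ gives $\mathbb P(X(g)>r)\ge\mathbb P(\chi>r)$. Conversely, $\mathcal A$ exceeds $r$ on $[0,r^{-1/4}]$ with probability at most $\mathbb P(\xi>r-r^{-1/2})$. Hence $\mathbb P(\max_{[0,1]}\mathcal A>r)\le r^Ce^{-\frac43r^{3/2}}$ for large $r$, and we sum over unit intervals.

For the lower tail apply the Harris inequality to unit intervals. There are $O(r)$ factors bounded below by $\mathbb P(\xi\le-r-1)$, and the product of the others is bounded below by a constant. Finally, a non-trivial affine map changes the first expansion in (7) by at least a multiple of $\sqrt r$.

(b) For Brownian motion plus $g$, finite maxima over two disjoint compact intervals differ almost surely, because the increment across the gap is an independent Gaussian. Uniqueness follows by absolute continuity.

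Suppose $\tilde g(z_0)>g(z_0)$. Then $g\le\tilde g(z_0)-2\epsilon$ on some interval $B$ around $z_0$. Resample $\mathcal A$ on $B$ by the Gibbs property. With positive probability $\mathcal A\le\mathcal A(z_0)+\epsilon$ on $B$, while $\mathcal A(z_0)+\tilde g(z_0)$ exceeds the supremum of $\mathcal A+g$ outside $B$. On this event $X(\tilde g)>X(g)$. ∎

The functional $\Psi$ is convex and invariant under translations. By dominated convergence it is continuous along uniformly confined sequences. We now study the equation

$$\Psi(g+\theta z)=m(\theta)+\mu,\qquad m(\theta)=\sup_z\,(g(z)+\theta z)<\infty, \tag{8}$$

where $\mu$ is a constant and $\theta$ ranges over an open interval $J$. Note that $g+\theta z$ is then confined for each $\theta\in J$.

**Lemma 5.** *If (8) holds on $J$, then $m$ is continuously differentiable on $J$. Its derivative $m'(\theta)$ is the unique maximizer of $g+\theta z$, and also the mean of the maximizer of $\mathcal A+g+\theta z$. There is $R=R(\mu)$ such that*

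$$m'(\theta')-m'(\theta)\le R\qquad\text{for }\theta,\theta'\in J,\ \ 0\le\theta'-\theta\le1/R. \tag{9}$$

*Proof.* The one-sided derivatives of the convex function $\theta\mapsto\Psi(g+\theta z)$ are the means of the leftmost and rightmost maximizers of $\mathcal A+g+\theta z$. They agree by Lemma 4(b). So $m$ is $C^1$ by (8). Every maximizer of $g+\theta z$ is a subgradient of $m$ at $\theta$, hence equals $m'(\theta)$.

By ergodicity we can choose $R$ with $\mathbb E\max_{[0,R]}\mathcal A>\mu+1$. Each $z\in[m'(\theta),m'(\theta')]$ is the maximizer for some tilt in $[\theta,\theta']$. Comparing it with $m'(\theta)$ at that tilt gives

$$g(z)+\theta z-m(\theta)\ge-(\theta'-\theta)(z-m'(\theta)).$$

If (9) failed, the left side would be at least $-1$ on an interval of length $R$. This contradicts (8). ∎

**Proposition 6.** *If (8) holds on $J=\mathbb R$ and $g\le0=g(0)$, then $g(z)=-\kappa z^2$ for some $\kappa\in(0,\infty]$. Here $\kappa=\infty$ means that $g=-\infty$ off the origin.*

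Equation (8) can be read as a convex, nonlocal elliptic equation for $g$. We borrow from the theory of such equations the idea of applying the maximum principle to second differences [20].

*Proof.* Let $\mathcal G$ be the set of all profiles $f\le0=f(0)$ which solve (8) on $\mathbb R$ with the given $\mu$. By (9), the function $m$ belonging to any $f\in\mathcal G$ satisfies $m(\theta)\le R|\theta|(1+R|\theta|)$. Hence for each $\theta$ the profiles $f+\theta z$ are uniformly confined, and $\mathcal G$ is compact. By translation invariance, $\mathcal G$ contains with $f$ also

$$f_\theta(z)=f(m'(\theta)+z)+\theta\,(m'(\theta)+z)-m(\theta).$$

Every $f\in\mathcal G$ is concave. Indeed, $f$ equals its concave majorant $\inf_\theta(m(\theta)-\theta z)$ on the interval $m'(\mathbb R)$. By upper semicontinuity the same holds on the closure, and outside the closure the majorant is $-\infty$.

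Suppose first that some $f\in\mathcal G$ takes the value $-\infty$, say on the right. As $\theta\to\infty$, $m'(\theta)$ tends to the right end of the domain of $f$. A limit point $f^*\in\mathcal G$ of $f_\theta$ is therefore $-\infty$ on $(0,\infty)$. The maximizer of $\mathcal A+f^*$ is non-positive and has mean zero by Lemma 5, so it vanishes. Thus $\mu=\mathbb E\chi$, and Lemma 4(b) gives the case $\kappa=\infty$.

Otherwise all elements of $\mathcal G$ are finite concave functions, and convergence in $\mathcal G$ is locally uniform. Fix $\epsilon>0$. Choose $f^\epsilon\in\mathcal G$ to maximize $-f(\epsilon)-f(-\epsilon)$, and call the maximum $2\kappa_\epsilon\epsilon^2$. Every point is the maximizer for some tilt, so

$$f(z+\epsilon)+f(z-\epsilon)-2f(z)\ge-2\kappa_\epsilon\epsilon^2\qquad\text{for all }f\in\mathcal G,\ z\in\mathbb R, \tag{10}$$

with equality for $f^\epsilon$ at $z=0$.

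Let $p_\pm$ be supergradients of $f^\epsilon$ at $\pm\epsilon$, and put $p=\frac12(p_++p_-)$. The profiles $f_\pm(z)=f^\epsilon(z\pm\epsilon)-f^\epsilon(\pm\epsilon)-p_\pm z$ belong to $\mathcal G$, and (10) says that

$$0\ge\tfrac12(f_++f_-)(z)\ge f^\epsilon(z)-pz .$$

In particular $f^\epsilon-pz$ has maximum $0$, so $\Psi(f^\epsilon-pz)=\mu$ by (8). By convexity $\Psi(\frac12(f_++f_-))\le\mu$. Lemma 4(b) now forces the two profiles to coincide. In other words, $f^\epsilon$ satisfies (10) with equality for every $z$.

Summing these equalities gives $f^\epsilon(j\epsilon)+f^\epsilon(-j\epsilon)=-2\kappa_\epsilon(j\epsilon)^2$, so $\kappa_\epsilon$ stays bounded as $\epsilon\to0$. Along a subsequence $\kappa_\epsilon\to\kappa$ and $f^\epsilon\to-\kappa z^2\in\mathcal G$, whence $\kappa>0$. Passing to the limit in (10), $g+\kappa z^2$ is convex. Since $g$ is concave with maximum at $0$, this implies $g\ge-\kappa z^2$. Both profiles have $\Psi=\mu$, so they are equal by Lemma 4(b). ∎

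## 4. Flat substrate

Fix a ray $c$ which is curved, flat, or the edge $c_+$ of Theorem 2. With $\psi(\zeta)=2\sqrt{1-\zeta^2}$ we have

$$h(ct,t)=\max_y\,(\Phi_t(y)+\Delta(y)),\qquad \Phi_t(y)=h_0(y)+t\,\psi(y/t-c).$$

By (4) the corresponding macroscopic problem has a unique maximizer $y/t=\eta$. It satisfies $|\eta-c|<1$ and $\gamma=\sqrt{1-(\eta-c)^2}$. On curved rays and at the edge $\eta=0$. On flat rays $\eta\neq0$, and by reflection we may assume $\eta>0$.

For small fixed $\epsilon_0$, the points with $|y/t-\eta|>\epsilon_0$ fall short of $\max\Phi_t$ by an amount of order $t$. Also $\sup_y\Delta(y)=o(t)$ in probability, as one sees by dominating with finitely many starting points at a time $-\epsilon t$. These points can therefore be dropped with probability tending to one, and Section 2 applies to the rest.

On a curved ray, concavity of $\psi$ gives $\Phi_t(y)\le2\gamma t+C-|y|/C$. At a fixed point $y_*$ where $h_0$ is finite, $\Phi_t(y_*)=2\gamma t+O(1)$. Lemma 2(a) then yields the limit $\mathcal A(0)=\chi$, which is the first assertion of Theorem 1.

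At the edge the same bound holds for $y\le0$. Choose $y_*>0$. The maximum over $\{y\le0\}\cup\{y_*\}$ dominates the value at $y_*$, and both have the limit $\chi$. Hence, at the edge as on a flat ray, deleting the half-line $y<0$ changes $h$ by $o(t^{1/3})$ in probability and $\bar h$ by $O(1)$. We delete it from now on.

Suppose that the ray has a limit law. We use this only through the following consequence of the convergence of types theorem [21], which is insensitive to errors of size $o(t^{1/3})$.

**(T)** *All non-degenerate limits in distribution of $(h(ct_n,t_n)-r_n)/t_n^{1/3}$, with $t_n\to\infty$ and $r_n$ arbitrary, have the same type.*

Let $y_t\ge0$ be a maximizer of $\Phi_t$, so that $y_t/t\to\eta$. We have

$$\partial_t\Phi_t(y)=V(y/t),\qquad V(s)=\psi(s-c)-s\psi'(s-c),\qquad V'(s)=\frac{2s}{(1-(s-c)^2)^{3/2}}. \tag{11}$$

Since $V$ increases for $s\ge0$, $y_t$ is non-decreasing for large $t$. Define

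$$\delta(t)=\frac{\gamma(\gamma t)^{2/3}\,t}{2y_t},\qquad I(t)=\frac{\log y_{t+\delta(t)}-\log y_t}{\log(t+\delta(t))-\log t}.$$

As we shall see, $\delta(t)$ is the time needed to tilt the rescaled profile by one unit. It is $o(t)$ when $y_t\gg t^{2/3}$.

**Proposition 7.** *Assume (T). Let $t_n\to\infty$ with $y_{t_n}/t_n^{2/3}\to\infty$ and $I(t_n)\le3$, and put $\delta_n=\delta(t_n)$. There is $\kappa\in(0,\infty]$, not depending on the sequence, such that (2) converges to $\xi_\kappa$ along $t_n$ and, locally uniformly in $\theta\in\mathbb R$,*

$$\log\big(y_{t_n+\theta\delta_n}/y_{t_n}\big)=\big(\theta/\kappa+o(1)\big)\,\delta_n/t_n. \tag{12}$$

*Proof.* It suffices to prove this along a subsequence of any given subsequence. Write $y_n=y_{t_n}$, take $\tau_n,w_n$ as in (E3), and restrict $y$ to the fixed window $y\ge0$, $|y/t_n-\eta|\le\epsilon_0$. For $t=t_n+\theta\delta_n$ put

$$g_{n,\theta}(z)=\tau_n^{-1/3}\big(\Phi_t(y_n+w_nz)-\Phi_t(y_n)\big),\qquad m_n(\theta)=\max_zg_{n,\theta}(z).$$

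The rescaled height at time $t$ is $Y_n(\theta)=\sup(\mathcal A_n+g_{n,\theta})$, where $\mathcal A_n$ refers to the observation point $(ct,t)$.

*Step 1: the local limit.* By (11), for bounded $\theta$ and wherever $h_0$ is finite,

$$\partial_\theta g_{n,\theta}(z)\to z\ \text{ locally uniformly},\qquad z^{-1}\partial_\theta g_{n,\theta}(z)\ge\gamma^3/3\ \text{ for large }n\text{ and all }z\ne0. \tag{13}$$

The second bound uses $|V(s)-V(s')|\ge|s^2-s'^2|\ge s'|s-s'|$ for $s,s'\ge0$.

Since $g_{n,0}\le0=g_{n,0}(0)$, we may assume $g_{n,0}\to g$. Then $g_{n,\theta_n}\to g+\theta z$ whenever $\theta_n\to\theta$.

By (13), $m_n$ is monotone on either side of $0$. So we may also assume that there are $\theta_-\le0\le\theta_+$ such that $m_n(\theta)$ is bounded for each $\theta\in J=(\theta_-,\theta_+)$ and tends to infinity for $\theta\notin[\theta_-,\theta_+]$. The condition $I(t_n)\le3$ keeps a maximizer of $g_{n,1}$ bounded, so $\theta_+\ge1$.

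For $\theta\in J$, comparison by (13) with a larger and a smaller tilt in $J$ shows that the $g_{n,\theta}$ are uniformly confined. Thus $Y_n(\theta)\to X(g+\theta z)$ by Lemma 2(a). By (T) and Lemma 4(a), the distribution function $G$ of $X(g+\theta z)-m(\theta)$ depends neither on $\theta\in J$ nor on the sequence. In particular (8) holds on $J$.

*Step 2: no takeover.* We claim that $J=\mathbb R$. Suppose $\theta_+<\infty$; the case $\theta_->-\infty$ is symmetric.

By (9), $m$ has a finite limit $m_+$ at $\theta_+$. The function $\theta\mapsto X(g+\theta z)$ is convex and lower semicontinuous, hence continuous from the left at $\theta_+$. So $\Xi=X(g+\theta_+z)-m_+$ also has the distribution $G$.

Fix $\alpha>0$. The expectation $\mathbb E\arctan(Y_n(\theta)-m_+)$ is continuous in $\theta$, because the restricted height changes only when a nucleation event crosses the backward light cone. For $\theta$ slightly below $\theta_+$ its limit is close to $\mathbb E\arctan\Xi$. For $\theta>\theta_+$ its limit is $\pi/2$, by (E1). Hence there are $\theta_n\to\theta_+$ with

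$$\mathbb E\arctan(Y_n(\theta_n)-m_+)=\mathbb E\arctan(\Xi+\alpha). \tag{14}$$

Write $Y_n(\theta_n)-m_+$ as the maximum of a near part, $|z|\le R_n$, and a far part, $|z|>R_n$. If $R_n\to\infty$ slowly enough, the near part converges to $\Xi$ in distribution, by (E3). It dominates the maximum over $|z|\le R$, whose law approaches the same limit as $n\to\infty$ and then $R\to\infty$. So the two are close in probability. By Lemma 2(b), the near and far parts are asymptotically independent.

Along a subsequence the far part converges in $[-\infty,\infty]$, with distribution function $F_\alpha$. By Lemma 3 its mass at $+\infty$ is $0$ or $1$, and (14) rules out $1$. Thus $Y_n(\theta_n)-m_+$ converges to the proper, non-degenerate distribution $GF_\alpha$. By (T),

$$G(r)F_\alpha(r)=G((r-a)/b)$$

for some $a$ and $b>0$.

If $b\ne1$, the map $r\mapsto(r-a)/b$ moves the points of some invariant half-line to the right. As $F_\alpha\le1$, $G$ would be constant there, which is impossible since $0<G<1$ by (7). So $b=1$, and $a=\alpha$ by (14). With $\phi=-\log G$ we have shown that

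$$-\log F_\alpha(r)=\phi(r-\alpha)-\phi(r)\qquad\text{for every }\alpha>0. \tag{15}$$

The left side is non-increasing in $r$, so $\phi$ is convex. It is also positive and tends to zero at $+\infty$, so its left derivative $\phi'$ is strictly negative.

Lemma 3 provides an $s$, independent of $\alpha$, such that $F_\alpha(r)\le e^{-1}$ implies $F_\alpha(r-s)\le e^{-3}$. Given $r\le0$, choose $\alpha$ so that (15) equals 1. Then $\alpha|\phi'(r)|\le1$, and in particular $\alpha\le\alpha_0=1/|\phi'(0)|$. Moreover

$$3\le\phi(r-s-\alpha)-\phi(r-s)\le\alpha\,|\phi'(r-s-\alpha_0)|.$$

Therefore $|\phi'(r-s-\alpha_0)|\ge3|\phi'(r)|$ for all $r\le0$, and $\phi$ grows exponentially at $-\infty$. This contradicts (7), and the claim follows.

*Step 3.* Now (8) holds on $\mathbb R$, and Proposition 6 gives $g=-\kappa z^2$. Thus $G$ is the law of $\xi_\kappa$, which determines $\kappa$ by Lemma 4(b). Taking $\theta=0$ in Step 1 gives the convergence of (2). The maximizers of $g_{n,\theta}$ converge to $\theta/2\kappa$, locally uniformly by monotonicity. Since $w_n=2y_n\delta_n/t_n$, this is (12). ∎

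Sequences as in Proposition 7 exist as soon as

$$\limsup_{t\to\infty}y_t/t^{2/3}=\infty. \tag{16}$$

Indeed, start from a time at which $y_t/t^{2/3}$ is large and iterate $t\mapsto t+\delta(t)$. The iterates tend to infinity because $\delta(t)\ge t^{2/3}/C$. As long as $I>2$ the ratio $y_t/t^2$ increases, which cannot go on forever since $y_t=O(t)$. We thus reach a time with $I\le2$ without having decreased $y_t/t^{2/3}$. In particular $1/\kappa\le2$.

Arguing by contradiction from (12), we obtain the following propagation rule.

**(P)** *For each $\epsilon\in(0,1)$ there is $K$ such that $t\ge K$, $y_t\ge Kt^{2/3}$ and $I(t)\le3$ imply $|I(t')-1/\kappa|<\epsilon$, and hence $I(t')\le3$, for $|t'-t|\le\delta(t)$. The slope of $\log y$ against $\log t$ between $t-\delta(t)$ and $t$ is then also within $\epsilon$ of $1/\kappa$.*

On a flat ray $y_t\sim\eta t$ with $\eta>0$. So (16) holds and (P) can be iterated forward indefinitely. We conclude that $I(t)\to1/\kappa$ as $t\to\infty$, and therefore $\log y_t/\log t\to1/\kappa$ along the iterates. This forces $\kappa=1$. Proposition 7 now applies to every sequence $t_n\to\infty$, so (2) converges to $\xi_1=\xi$. Theorem 1 is proved.

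## 5. The edge of the droplet

We turn to Theorem 2. Let $c=c_+$ and $p(y)=h_0(y)-u_+y$. Then

$$\Phi_t(y)=2\gamma t+p(y)-t\,Q(y/t), \tag{17}$$

where $Q$ is convex with $Q(0)=Q'(0)=0$ and $Q''(0)=2/\gamma^3$.

We first check (16). Suppose that $y_t=O(t^{2/3})$. By (11), the locally Lipschitz function $\max\Phi_t-2\gamma t$ has derivative $O(y_t^2/t^2)$, so it is $O(t^{1/3})$. Putting $t=y^{3/2}$ in (17) gives $p(y)\le C\sqrt y$, contrary to the hypothesis. Thus (16) holds, and by Proposition 7 a limit law must have the type of some $\xi_\kappa$.

Suppose $\kappa<1$. Iterating (P) forward with small $\epsilon$ increases $y_t/t^{2/3}$ at each step, so the iteration never stops. It gives $y_t/t\to\infty$ along the iterates, which is impossible.

Suppose $\kappa>\frac32$. Choose $\epsilon<\frac23-1/\kappa$ and iterate (P) backward, $t\mapsto t-\delta(t)$. Again $y_t/t^{2/3}$ increases at each step, so the iteration continues until $t$ falls into $[K/2,K]$. There $y_t/t^{2/3}$ is bounded by a constant. But we may start from times with $I\le2$ at which this ratio is arbitrarily large, a contradiction. Hence $1\le\kappa\le\frac32$.

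For the converse we follow [9]. Let $h_0(y)=\lfloor u_+y+q(y)\rfloor$ for $y\ge y_0$, with $y_0$ large, and $h_0=-\infty$ otherwise, where

$$q(y)=\sqrt y\,\log y\quad(\beta=\tfrac12),\qquad q(y)=y^\beta\quad(\tfrac12<\beta<1),\qquad q(y)=y/\log y\quad(\beta=1).$$

Rounding changes heights by at most one and can be ignored. In each case $q$ is concave, $yq''/q'\to\beta-1$, and $t^{2/3}\ll y_t\ll t$.

From $q'(y_t)\sim Q''(0)y_t/t$ we get $\Phi_t''(y)\sim-(2-\beta)Q''(0)/t$ for $y\sim y_t$. The rescaled profiles are concave and converge to $-(2-\beta)z^2$, so they are uniformly confined. By Lemma 2(a), (2) converges to $\xi_{2-\beta}$.

By Lemma 4, the $\xi_\kappa$ with $0<\kappa\le\infty$ have pairwise different types. This completes the proof of Theorem 2. The construction can be made on both sides at once, so the number two of exceptional rays is attained.

## 6. Exceptional times

To prove Theorem 3(a) we use a scalloped substrate. On each interval $[k^{10},(k+1)^{10}]$, $k\ge1$, let $q$ solve $q''=-2/y$ with zero boundary values. Put $q=0$ on $[0,1]$ and $h_0(y)=\lfloor q(|y|)\rfloor$. The arcs have length of order $y^{9/10}$ and height $O(y^{4/5})$, so $u_\pm=0$. We again ignore the rounding.

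Take $c>0$, so that $\eta=c$ and $\gamma=1$. For $y\sim ct$ inside an arc,

$$\Phi_t''(y)\sim-2(1+1/c)/t .$$

At the endpoints of the arcs, $\Phi_t'$ jumps upward by an amount of order $t^{-1/10}$. This keeps the maximizer $y_t$ at distance at least $t^{9/10}/C$ from them, since otherwise a point beyond the endpoint would be higher. Thus $y_t$ is smooth with bounded derivative, except when it jumps to a later arc. There are $O(T^{1/10})$ jumps up to time $T$.

Discard all times $t$ within $t^{7/10}$ of a jump. They form a set of density zero. Along any sequence of the remaining times $m_n(\pm1)$ is bounded, so by (13) the $g_{n,0}$ are uniformly confined. They converge to $-(1+1/c)z^2$, and Lemma 2(a) proves the assertion. The example shows that Step 2 above is essential: the dichotomy is decided during the rare takeovers.

For Theorem 3(b) we concatenate scales, in the manner of Doeblin's universal laws [21]. List the finite tuples $(r_1,\dots,r_N)$ of rational numbers so that each occurs infinitely often and the $k$-th has $N\le k$ and $|r_i|\le k$. For the $k$-th tuple, $k$ large, put $T=4^k$ and $O=(2T,T)$, and erect the spikes

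$$h_0(y_i)=\big\lfloor T^{1/2}+2T-2\tau(y_i)+r_iT^{1/3}\big\rfloor,\qquad y_i=2T+iT^{7/10},\quad 1\le i\le N.$$

Elsewhere let $h_0=0$. Then $u_\pm=0$.

The backward light cone of $O$ contains only the spikes of the $k$-th generation. They exceed the contribution of the flat background by about $T^{1/2}$. By (E3) and Lemma 2(b), along the occurrences of a given tuple $T^{-1/3}(h(2T,T)-2T-T^{1/2})$ converges to the distribution $\prod_iF_2(\cdot-r_i)$, where $F_2$ is the distribution function of $\chi$.

The set of subsequential limit laws is closed under increasing affine maps and, by a diagonal argument, under weak limits. It remains to approximate (5) by such products. Put $\ell=-\log F_2$, so that $\ell(r)\sim(16\pi)^{-1}r^{-3/2}e^{-\frac43r^{3/2}}$ [19]. Given finitely many $\lambda_j,\nu_j>0$ and a small $b>0$, let $d_j=(\lambda_j/2b)^2$ and $N_j=\lceil\nu_j/\ell(d_j)\rceil$. As $b\to0$,

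$$\prod_jF_2(d_j+bs)^{N_j}\longrightarrow\exp\Big(-\sum_j\nu_je^{-\lambda_js}\Big).$$

A general $\nu$ is reached by truncating it to compact intervals and discretizing. This proves Theorem 3.

A point mass $\nu$ gives the Gumbel law. The choice $\nu=\sum_{k\ge1}\delta_k/k$ gives the exponential law, and $\nu(d\lambda)=\lambda^{\alpha-1}d\lambda/\Gamma(\alpha)$ gives the Fréchet law of index $\alpha$.

## 7. Conclusions

For PNG growth from a deterministic substrate with asymptotic slopes, the two distributions of [1] are the only possible limit laws off at most two rays. The reason is that the maximizer $y_t$ moves like $t^{1/\kappa}$. On a flat ray it moves linearly, which selects $\kappa=1$. At the edge of the droplet it may move with any exponent between $\frac23$ and $1$, which gives the interval $[1,\frac32]$.

We have not classified the limit laws on the critical ray when $u_+\ge u_-$, nor at an edge where $h_0(y)-u_+y\le C\sqrt y$. We expect only the square root family of [9] and maxima of two independent, shifted and rescaled variables $\xi_\kappa$ in addition to the laws above, but our maximum principle does not cover these cases. Substrates without asymptotic slopes also remain open.

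## References

1. M. Prähofer and H. Spohn, Statistical self-similarity of one-dimensional growth processes, Physica A 279 (2000) 342.
2. J. Baik, P. Deift and K. Johansson, J. Amer. Math. Soc. 12 (1999) 1119.
3. J. Baik and E. M. Rains, Symmetrized random permutations, arXiv:math/9910019.
4. M. Prähofer and H. Spohn, J. Stat. Phys. 108 (2002) 1071.
5. K. Johansson, Commun. Math. Phys. 242 (2003) 277.
6. I. Corwin, Z. Liu and D. Wang, Ann. Appl. Probab. 26 (2016) 2030.
7. K. Matetski, J. Quastel and D. Remenik, Acta Math. 227 (2021) 115; Polynuclear growth and the Toda lattice, arXiv:2209.02643.
8. D. Dauvergne and B. Virág, The scaling limit of the longest increasing subsequence, arXiv:2104.08210.
9. J. Quastel and D. Remenik, How flat is flat in random interface growth?, arXiv:1606.09228.
10. A. Borodin, P. L. Ferrari and T. Sasamoto, Comm. Pure Appl. Math. 61 (2008) 1603.
11. P. L. Ferrari and P. Nejjar, Probab. Theory Related Fields 161 (2015) 61.
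12. M. Löwe and F. Merkl, Comm. Pure Appl. Math. 54 (2001) 1488; M. Löwe, F. Merkl and S. Rolles, J. Theoret. Probab. 15 (2002) 1031.
13. R. Basu, V. Sidoravicius and A. Sly, arXiv:1408.3464; A. Hammond and S. Sarkar, Modulus of continuity for polymer fluctuations and weight profiles in Poissonian last passage percolation, Electron. J. Probab. 25 (2020).
14. A. Borodin, A. Okounkov and G. Olshanski, J. Amer. Math. Soc. 13 (2000) 481.
15. F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974, Chapter 11.
16. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998, Chapter 7.
17. R. Basu and S. Bhattacharjee, Limit theorems for extrema of Airy processes, arXiv:2406.11826.
18. I. Corwin and A. Hammond, Invent. Math. 195 (2014) 441.
19. J. Baik, R. Buckingham and J. DiFranco, Commun. Math. Phys. 280 (2008) 463.
20. L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., 1995.
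21. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley, 1971.
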